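# A short proof of the local convergence of Newton's method with feasible inexact projections under metric regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the local convergence theorem of de Oliveira, Ferreira and Silva for Newton's method with feasible inexact projections, applied to constrained generalized equations in finite dimensions. As in their work, the derivative is Lipschitz continuous and the partial linearization at a solution is metrically regular, and we recover their radius and rates. A suitable Newton step is found by minimizing a residual over a compact set, so no fixed point theorem, perturbation theorem or variational principle is needed. Under strong metric regularity, we prove that the solution is locally unique and that every sequence starting nearby converges to it, provided that its Newton points lie in an explicit ball. The original statement leaves such a proviso implicit, and an example shows that it cannot be dropped. The proof also relaxes the condition on the projection tolerances from $\sup_k\theta_k<1/2$ to $\sup_k\theta_k<1$.

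**Keywords** Constrained generalized equations · Newton's method · Feasible inexact projection · Metric regularity · Local convergence

**Mathematics Subject Classification** 65K15 · 49M15 · 90C30

## 1 Introduction

Systems of equations and inequalities, complementarity problems and variational inequalities can all be written as generalized equations in the sense of Robinson [18]. Newton's method was carried over to this setting by Josephy [16], and Dontchev [11] showed that metric regularity suffices for the existence of a locally convergent Newton sequence. An account of the theory can be found in [12].

This paper concerns the constrained problem of finding $x\in\mathbb R^n$ with

$$x\in C,\qquad f(x)+F(x)\ni 0. \tag{1}$$

Here $\Omega\subset\mathbb R^n$ is open, $C\subset\Omega$ is closed and convex, $f:\Omega\to\mathbb R^m$ is continuously differentiable, and $F:\Omega\rightrightarrows\mathbb R^m$ has closed graph. We call $y\in\Omega$ a *Newton point* of $x\in\Omega$ if

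$$f(x)+f'(x)(y-x)+F(y)\ni 0. \tag{2}$$

The Newton-InexP method of de Oliveira, Ferreira and Silva [10], which extends a method of Gonçalves and Melo [14], computes a Newton point of the current iterate and projects it inexactly onto $C$. Their main result, [10, Theorem 2], gives an explicit radius and rate of convergence when $f'$ is Lipschitz continuous and the partial linearization at a solution is metrically regular. Its proof combines five lemmas with the contraction principle for set-valued mappings, quoted from [12]. Refined radii and error bounds were obtained in [3,17], and quasi-Newton variants were studied in [2,9]. The recent analysis in [9] obtains its Newton-type steps from a quoted theorem on perturbed metric regularity.

We prove the theorem of [10] from two short lemmas, using no existence result beyond the attainment of a minimum on a compact set. Three observations account for the savings.

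1. Among the approximate solutions of (2) in a suitable compact set, one with least residual is exact. This removes the contraction principle, the auxiliary set-valued mapping and the estimates of its excess.
2. Under strong metric regularity, one inequality bounds the error of every nearby Newton point. Uniqueness of Newton points is never needed, and uniqueness of the solution follows by applying the convergence statement to a constant sequence.
3. An inexact projection can be compared directly with the solution. This replaces the factor $\sqrt{2\theta}$ of [10,14] by $\sqrt\theta$.

Two conventions that are implicit in the proof in [10] are explicit here. The iteration is not interrupted by a stopping test, and the assertion about every sequence concerns Newton points taken near the solution. Without either convention the statement is false, as we show in Sect. 4.

The ideas behind these observations have earlier sources. The correction used in the first is one step of the Lyusternik–Graves iteration [15], and the compact set is of the kind that underlies the theorems of Ekeland [13] and Caristi [6]. Fixed points and coincidence points were obtained from minimization by Arutyunov and Gel'man [5] and Arutyunov [4]. The regularity criteria of Fabian and Preiss and of Ioffe, recalled in [8, Sect. 1], also rest on decreasing a residual. The inequality in the second observation is the usual strong subregularity estimate; see [7, Sect. 6]. Inequalities related to the third appear in [1]. None of these results is invoked below. Our contribution is a direct argument that yields the whole theorem with its exact constants.

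Section 2 fixes the notation. Section 3 contains the method, the theorem and the two lemmas, and the proof is completed in Sect. 3.1. Section 4 gives an application and three examples, and Sect. 5 contains closing comments.

## 2 Notation and auxiliary results

Vector norms are Euclidean, and linear mappings carry the operator norm. The open and closed balls with center $x$ and radius $\delta$ are $B_\delta(x)$ and $B_\delta[x]$; both are the whole space if $\delta=+\infty$. We write $d(x,D):=\inf_{y\in D}\|x-y\|$, with $d(x,\emptyset)=+\infty$. For $G:\Omega\rightrightarrows\mathbb R^m$, we put

$$\operatorname{gph}G:=\{(y,u)\in\Omega\times\mathbb R^m: u\in G(y)\},\qquad G^{-1}(u):=\{y\in\Omega:u\in G(y)\}.$$

Closedness of a graph is required only relative to $\Omega\times\mathbb R^m$. The left-hand side of (2) is denoted by $L_{f+F}(x,y)$, and $L_{f+F}(x,\cdot)$ is the *partial linearization* of $f+F$ at $x$. It differs from $F$ by an affine function, so its graph is closed whenever that of $F$ is.

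**Definition 1** A mapping $G:\Omega\rightrightarrows\mathbb R^m$ with closed graph is *metrically regular* at $\bar x$ for $0$, with constants $\kappa>0$ and $a,b\in(0,+\infty]$, if $0\in G(\bar x)$, $B_a[\bar x]\subset\Omega$ and

$$d(y,G^{-1}(u))\le\kappa\, d(u,G(y)),\qquad \forall\,(y,u)\in B_a[\bar x]\times B_b[0]. \tag{3}$$

It is *strongly metrically regular* with these constants if, in addition, $G^{-1}(u)\cap B_a[\bar x]$ has at most one point for each $u\in B_b[0]$.

We use two facts from elementary analysis. A nonempty closed subset of $\mathbb R^n$ contains a point $w$ nearest to any given $y$. If the set is also convex, then $\langle y-w,z-w\rangle\le0$ for all its points $z$.

## 3 The method and its local convergence analysis

In this section we recall the method of [10], state the convergence theorem and prove it. We start with the projection step.

**Definition 2** Let $C\subset\mathbb R^n$ be closed and convex, $x\in C$, $y\in\mathbb R^n$ and $\theta\ge0$. The *feasible inexact projections* of $y$ onto $C$, relative to $x$ and with tolerance $\theta$, are the elements of

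$$P_C(y,x,\theta):=\{w\in C:\ \langle y-w,z-w\rangle\le\theta\|y-x\|^2\ \text{ for all } z\in C\}.$$

**Remark 1** This set contains the exact projection of $y$ onto $C$. In particular, it is nonempty, and it contains $y$ when $y\in C$.

**Lemma 1** *If $w\in P_C(y,x,\theta)$ and $z\in C$, then $\|z-w\|\le\|z-y\|+\sqrt\theta\,\|y-x\|$.*

*Proof* Put $\varepsilon:=\sqrt\theta\,\|y-x\|$. We may assume that $\|z-w\|>\varepsilon$. Then

$$\|z-w\|^2=\langle z-y,z-w\rangle+\langle y-w,z-w\rangle\le\|z-y\|\,\|z-w\|+\varepsilon^2\le(\|z-y\|+\varepsilon)\|z-w\|,$$

and we divide by $\|z-w\|$. $\square$

**Newton-InexP method**

**Step 0.** Choose $x_0\in C$ and $\{\theta_k\}\subset[0,+\infty)$, and put $k=0$.

**Step 1.** Choose a Newton point $y_k$ of $x_k$.

**Step 2.** Choose $x_{k+1}\in P_C(y_k,x_k,\theta_k)$, taking $x_{k+1}=y_k$ when $y_k\in C$.

**Step 3.** Increase $k$ by one and return to Step 1.

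In the following theorem, the value $c=2$ gives the constants of [10, Theorem 2], and $c=1$ improves them.

**Theorem 1** *Let $\Omega\subset\mathbb R^n$ be open, $f:\Omega\to\mathbb R^m$ be continuously differentiable, $F:\Omega\rightrightarrows\mathbb R^m$ have closed graph, and $C\subset\Omega$ be closed and convex. Let $x_*$ solve (1). Suppose that, for some $L>0$,*

$$\|f'(x)-f'(y)\|\le L\|x-y\|,\qquad\forall\,x,y\in\Omega, \tag{4}$$

*and that $G:=L_{f+F}(x_*,\cdot)$ is metrically regular at $x_*$ for $0$ with constants $\kappa,a,b$. Fix $c\in\{1,2\}$ and $\{\theta_k\}\subset[0,+\infty)$ with $\tilde\theta:=\sup_k\theta_k<1/c$, and put*

$$R:=\min\left\{a,\sqrt{\frac{2b}{3L}}\right\},\qquad r_*:=\min\left\{R,\ \frac{2\big(1-\sqrt{c\tilde\theta}\big)}{\big(3-\sqrt{c\tilde\theta}\big)\kappa L}\right\}. \tag{5}$$

*Then the following hold for every $x_0\in C\cap B_{r_*}(x_*)$.*

*(a) The Newton points in Step 1 can be selected so that, whichever projections are taken in Step 2, the sequence $\{x_k\}$ stays in $C\cap B_{r_*}(x_*)$, converges to $x_*$ and satisfies*

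$$\|x_*-x_{k+1}\|\le\left[\big(1+\sqrt{c\theta_k}\big)\frac{\kappa L\|x_*-x_k\|}{2(1-\kappa L\|x_*-x_k\|)}+\sqrt{c\theta_k}\right]\|x_*-x_k\|,\quad k=0,1,\dots \tag{6}$$

*The convergence is superlinear if $\theta_k\to0$. If $\theta_k=0$ for all $k$, it is Q-quadratic, with*

$$\|x_*-x_{k+1}\|\le\frac{3\kappa L}{2}\|x_*-x_k\|^2,\qquad k=0,1,\dots \tag{7}$$

*(b) If $G$ is strongly metrically regular with these constants, then the conclusions of (a) hold for every sequence generated from $x_0$ whose Newton points $y_k$ lie in $B_R[x_*]$. Moreover, $x_*$ is the only solution of (1) in $B_{r_*}(x_*)$.*

**Remark 2** The radius in [10] also involves $r:=\sup\{t:B_t(x_*)\subset\Omega\}$. This term is redundant, since $a\le r$. The last assertion of [10, Theorem 2] is printed with no condition on $y_k$, and in that form it is false (Example 1). Its proof in [10] treats the Newton points that satisfy (10) below. These all lie in $B_{r_*}(x_*)\subset B_R[x_*]$, so part (b) covers them.

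**Remark 3** The method in [10] stops when $x_k$ solves (1), although the convergence proof there does not use this test. Including the test merely truncates our sequences at the first solution they meet. In case (b), that solution is $x_*$. In case (a), it may be a different one (Example 2).

From here to the end of Sect. 3, the hypotheses of Theorem 1 are in force. Fix $x\in B_{r_*}(x_*)$ and write

$$t:=\|x_*-x\|,\qquad\lambda:=\kappa Lt,\qquad\rho:=\frac{\lambda t}{2(1-\lambda)}.$$

By (5), $\lambda<2/3$, and hence $\rho\le t<R$. Let $H:=L_{f+F}(x,\cdot)$, so that the Newton points of $x$ are the solutions of $0\in H(y)$. We have $G=H+g$, where $g$ is the affine function

$$g(y):=f(x_*)+f'(x_*)(y-x_*)-f(x)-f'(x)(y-x).$$

Since $g(x_*)=\int_0^1[f'(x+\tau(x_*-x))-f'(x)](x_*-x)\,d\tau$, and the linear part of $g$ is $f'(x_*)-f'(x)$, condition (4) gives

$$\|g(x_*)\|\le\tfrac12Lt^2,\qquad\|g(y)-g(z)\|\le Lt\,\|y-z\|. \tag{8}$$

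Thus $\|g(y)\|\le\frac32LR^2\le b$ for $y\in B_R[x_*]$, and so

$$(y,g(y))\in B_a[x_*]\times B_b[0],\qquad\forall\,y\in B_R[x_*]. \tag{9}$$

The next lemma contains all that we need about Step 1.

**Lemma 2** *The point $x$ has a Newton point $y$ such that*

$$\|x_*-y\|\le\rho=\frac{\kappa L\|x_*-x\|^2}{2(1-\kappa L\|x_*-x\|)}. \tag{10}$$

*If $G$ is strongly metrically regular with constants $\kappa,a,b$, then every Newton point of $x$ in $B_R[x_*]$ satisfies (10).*

*Proof* Consider the set

$$K:=\{(y,v)\in\operatorname{gph}H:\ (1-\lambda)\|x_*-y\|+\kappa\|v\|\le\lambda t/2\}.$$

It contains $(x_*,-g(x_*))$, by (8) and the inclusion $0\in G(x_*)$. Each of its points satisfies

$$\|x_*-y\|+\kappa\|v\|\le\rho. \tag{11}$$

As $B_\rho[x_*]\subset\Omega$ and $H$ has closed graph, $K$ is compact. Choose $(y,v)\in K$ with $\|v\|$ least. By (11), it suffices to show that $v=0$.

Since $v+g(y)\in G(y)$, relations (3) and (9) give $d(y,G^{-1}(g(y)))\le\kappa\|v\|$. Hence the closure of $G^{-1}(g(y))$ contains a point $z$ with $\|z-y\|\le\kappa\|v\|$. By (11), $z\in B_\rho[x_*]\subset\Omega$, so $g(y)\in G(z)$ because $G$ has closed graph. Therefore $u:=g(y)-g(z)$ belongs to $H(z)$, and $\|u\|\le\lambda\|v\|$ by (8). Moreover,

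$$
\begin{aligned}
(1-\lambda)\|x_*-z\|+\kappa\|u\|&\le(1-\lambda)\big(\|x_*-y\|+\kappa\|v\|\big)+\lambda\kappa\|v\|\\
&=(1-\lambda)\|x_*-y\|+\kappa\|v\|.
\end{aligned}
$$

Thus $(z,u)\in K$. Minimality gives $\|v\|\le\|u\|\le\lambda\|v\|$, and so $v=0$.

Now let $G$ be strongly metrically regular, and let $y\in B_R[x_*]$ be any Newton point of $x$, that is, $g(y)\in G(y)$. By (9), $y$ is the only point of $G^{-1}(g(y))$ in $B_a[x_*]$, so it is the point of $G^{-1}(g(y))$ nearest to $x_*$. Using (3), the inclusion $0\in G(x_*)$ and (8), we obtain

$$\|x_*-y\|=d\big(x_*,G^{-1}(g(y))\big)\le\kappa\|g(y)\|\le\lambda t/2+\lambda\|x_*-y\|,$$

which is (10). $\square$

### 3.1 Proof of Theorem 1

*Proof* Put $t_k:=\|x_*-x_k\|$, and denote the bracket in (6) by $q(t_k,\theta_k)$. The function $q$ is nondecreasing in each variable on $[0,r_*)\times[0,\tilde\theta]$. The inequality $q(t_0,\tilde\theta)<1$ is equivalent to $(3-\sqrt{c\tilde\theta})\kappa Lt_0<2(1-\sqrt{c\tilde\theta})$, so it holds by (5).

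Suppose that $x_k\in C$ and $t_k\le t_0$, as is the case for $k=0$. By Lemma 2, the point $y_k$ can be chosen to satisfy (10) with $x=x_k$, and in case (b) it does so automatically. Lemma 1 with $z=x_*$ and the triangle inequality then give, for every $x_{k+1}\in P_C(y_k,x_k,\theta_k)$,

$$t_{k+1}\le\big(1+\sqrt{\theta_k}\big)\|x_*-y_k\|+\sqrt{\theta_k}\,t_k\le q(t_k,\theta_k)\,t_k\le q(t_0,\tilde\theta)\,t_k.$$

By induction, $\{x_k\}$ stays in $C\cap B_{r_*}(x_*)$, satisfies (6) and converges to $x_*$. If $\theta_k\to0$, then $q(t_k,\theta_k)\to0$, which is superlinear convergence. If $\theta_k=0$ for all $k$, then (7) follows from (6), because $1-\kappa Lt_k>1/3$.

Finally, in case (b), let $\hat x\in B_{r_*}(x_*)$ solve (1). Then $\hat x$ is a Newton point of itself, so the method generates the constant sequence $x_k=y_k=\hat x\in B_R[x_*]$. We have just shown that this sequence converges to $x_*$. Hence $\hat x=x_*$. $\square$

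## 4 Application

When $a=b=+\infty$, the condition on the Newton points in Theorem 1(b) is void. This happens for the monotone problems considered in [10, Sect. 4], which include constrained variational inequalities.

**Corollary 1** *Let $f:\mathbb R^n\to\mathbb R^n$ be differentiable and satisfy (4), $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone, and $C$ be closed and convex. Let $x_*$ solve (1), and suppose that $\langle f'(x_*)p,p\rangle\ge\beta\|p\|^2$ for some $\beta>0$ and all $p\in\mathbb R^n$. If $\tilde\theta:=\sup_k\theta_k<1$, $x_0\in C$ and*

$$\|x_*-x_0\|<\frac{2\big(1-\sqrt{\tilde\theta}\big)\beta}{\big(3-\sqrt{\tilde\theta}\big)L},$$

*then every Newton-InexP sequence starting at $x_0$ converges to $x_*$ and satisfies (6) with $c=1$ and $\kappa=1/\beta$.*

*Proof* Maximal monotone mappings have closed graphs, and adding a monotone affine function preserves maximality. Thus $G$ is maximal monotone and strongly monotone with modulus $\beta$. The inverse of such a mapping is single-valued on $\mathbb R^n$ and Lipschitz continuous with constant $1/\beta$. For these facts, see [19, Chap. 12]. Consequently $\|y-G^{-1}(u)\|\le\|v-u\|/\beta$ whenever $v\in G(y)$. Hence $G$ is strongly metrically regular with $\kappa=1/\beta$ and $a=b=+\infty$, and Theorem 1(b) applies. $\square$

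The first two examples below justify the conventions discussed in Remarks 2 and 3.

**Example 1** Let $\Omega=C=\mathbb R$, $f(x)=x$, $F\equiv\{0,-3\}$, $x_*=0$, $L=1$ and $\theta_k\equiv0$. Then $G(y)=\{y,y-3\}$ and $G^{-1}(u)=\{u,u+3\}$, so $d(y,G^{-1}(u))=d(u,G(y))$. Thus $G$ is strongly metrically regular with $\kappa=a=b=1$. The Newton points of any $x$ are $0$ and $3$. Always choosing $3$ gives a sequence that violates (6) at $k=0$ and does not converge to $x_*$, for every $x_0\in B_{r_*}(x_*)$. Some restriction on the Newton points is therefore necessary in Theorem 1(b).

**Example 2** Let $\Omega=C=\mathbb R^2$, $f(\xi,\eta)=\xi$, $F\equiv\{0\}$ and $x_*=(0,0)$. Then $G=f$ is metrically regular with $\kappa=1$ and $a=b=+\infty$. Each $x_0=(0,\eta)$ with $\eta\ne0$ solves (1), so a stopping test would end the method at $x_0\neq x_*$.

The last example shows that the bound $\tilde\theta<1$ in Corollary 1, and in Theorem 1(b) with $c=1$, cannot be relaxed to $\tilde\theta\le1$.

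**Example 3** Let $\Omega=\mathbb R$, $C=[0,+\infty)$, $f(x)=x-x^2/2$, $F\equiv\{0\}$ and $x_*=0$. Then $G(y)=y$, and we may take $\kappa=L=1$ and $a=b=+\infty$. The only Newton point of $x\in(0,1)$ is $y=-x^2/[2(1-x)]\notin C$. For all $z\in C$,

$$(y-x)(z-x)\le(x-y)x\le(x-y)^2.$$

Hence $x\in P_C(y,x,1)$. With $\theta_k\equiv1$, the method can therefore remain forever at any $x_0\in(0,1)$.

## 5 Conclusions

For a Lipschitz continuous derivative and a metrically regular partial linearization, the local convergence theorem for the Newton-InexP method follows from one minimization over a compact set, one use of the Cauchy–Schwarz inequality and one induction. Under strong metric regularity, one more inequality covers all sequences that start in $C\cap B_{r_*}(x_*)$ and have their Newton points in $B_R[x_*]$, and it yields local uniqueness of the solution. The argument reproduces the constants of [10] and admits all tolerances with $\sup_k\theta_k<1$. Because it relies on compactness, it is confined to finite dimensions, which is also the setting of [10].
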